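# A short complexity proof for a trigonometric kernel interior-point algorithm for $P_*(\kappa)$-linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fathi-Hafshejani, Mansouri and Peyghami proposed a large-update interior-point algorithm for the $P_*(\kappa)$-Linear Complementarity Problem (LCP), based on a trigonometric kernel function with parameter $p\ge 2$. They showed that, from a strictly feasible starting point near the central path, it needs $O\big((1+2\kappa)\,p\,n^{\frac{p+1}{2p}}\log\frac n\epsilon\big)$ iterations. We give a short, self-contained proof of this theorem, for the same algorithm and default step size, with explicit constants. The proof views the scaled Newton step as a gradient step for the barrier function, followed by a second-order shrinking of the coordinates. It also allows a longer step, for which the factor $(1+2\kappa)p$ becomes $p+4\kappa$. With that step and $p=\max\{2,\log n\}$, the bound is $O\big((1+\kappa+\log n)\sqrt n\log\frac n\epsilon\big)$.

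**Keywords:** kernel function, linear complementarity problem, interior-point methods, large-update methods, step size.

**AMS Subject Classification:** 90C33, 90C51.

## 1 Introduction

Interior Point Methods (IPMs) of polynomial complexity go back to the work of Karmarkar [6] on linear optimization. Kojima et al. [7] developed them for a wide class of linear complementarity problems. Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, such a problem asks for $x,s\in\mathbb R^n$ with

$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0. \tag{1}$$

Throughout the paper, $M$ belongs to the following class.

**Definition 1.** Let $\kappa\ge0$. We call $M$ a $P_*(\kappa)$-matrix if every $y\in\mathbb R^n$ satisfies

$$y^TMy+4\kappa\sum_{i=1}^n\max\{y_i(My)_i,\,0\}\ge0 .$$

Peng et al. [13] used self-regular barrier functions to obtain large-update methods whose dependence on the dimension is $\sqrt n\log n$. Bai et al. [1] gave a common analysis for the class of eligible kernel functions. It was carried over to $P_*(\kappa)$-LCPs by El Ghami and Steihaug [4] and by Lesaja and Roos [9]; see also Lee et al. [8]. Trigonometric barrier terms were introduced by El Ghami et al. [3]. For a family of such terms with parameter $p\ge2$, Fathi-Hafshejani, Mansouri and Peyghami [5, Theorem 2] obtained the large-update bound

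$$O\Big((1+2\kappa)\,p\,n^{\frac{p+1}{2p}}\log\frac n\epsilon\Big), \tag{2}$$

assuming a strictly feasible start near the central path with barrier parameter $\mu=1$.

The proof in [5] follows the scheme of [1, 9], which is the shortest earlier route to such bounds that we know. Exponential convexity of the kernel function is used to majorize the barrier along the search direction. The second derivative of the majorant is bounded, and integrating this bound gives an admissible step size. A further estimate turns that step into the default one, and another lemma gives the decrease of the barrier. In [5] these are Lemmas 4 and 10–13, whose proofs are deferred to other works. To apply them, one must also check several differential inequalities for the kernel, one of which involves its third derivative.

In this paper, we replace that chain by one lemma, which rests on the identity

$$v_+^2=\Big(v-\frac\alpha2\nabla\Psi(v)\Big)^2-z^2 .$$

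Here $v$ and $v_+$ are the scaled iterates before and after a step of size $\alpha$, $\Psi$ is the barrier function, and $z$ is a vector of order $\alpha$. The first term is the square of an ordinary gradient step and does not involve $M$. The effect of the second term is bounded by a one-line integral. No auxiliary majorant and no third derivative are needed. The trigonometry reduces to computing one first derivative. We prove (2) in full in this way, without quoting any result on IPMs.

Since the two terms are estimated separately, the contributions of $p$ and $\kappa$ add. A longer step than that of [5] therefore gives (2) with $p+4\kappa$ in place of $(1+2\kappa)p$. This improvement concerns the present large-update algorithm. Other IPMs have bounds of order $(1+\kappa)\sqrt n$ times a logarithmic accuracy term (Miao [11]), and Ma et al. [10] recently obtained square-root dependence on $1+\kappa$ with a higher power of $n$.

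Several ingredients are known. Expressing the product of the scaled directions through their sum and difference is classical in the analysis of full Newton steps; see Roos et al. [14] and Darvay [2]. Lemma 1 is a form of the standard estimate for $P_*(\kappa)$ directions [7], and the gradient-step estimate is textbook material [12]. Lemma 3(ii), Lemma 4 and the concavity argument in Theorem 1 follow [1, 13]. The contribution here is Lemma 5, which we have not found in the literature, together with the treatment of the kernel through Lemma 2.

The remaining sections are arranged as follows. Section 2 describes the algorithm, and Section 3 gives the properties of the kernel function. Section 4 estimates the effect of one step, and Section 5 counts the iterations. Section 6 contains some closing remarks.

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf e$ for the all-one vector. Products, quotients, squares and square roots of vectors are taken coordinate-wise. A pair $(x,s)$ is *strictly feasible* if $s=Mx+q$ and $x,s>0$. Logarithms are natural.

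## 2 The central path and the algorithm

The central path consists of the strictly feasible pairs with $xs=\mu\mathbf e$ for some $\mu>0$. For a strictly feasible pair and $\mu>0$, put

$$v=\sqrt{\frac{xs}{\mu}},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \delta=\frac12\|\nabla\Psi(v)\| ,$$

where $\psi$ is the kernel function (8) below. It is nonnegative and vanishes only at $1$, so $\Psi(v)$ measures the deviation from the central path. The search direction solves

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v). \tag{3}$$

In terms of the scaled directions

$$d_x=\frac{v\Delta x}{x},\qquad d_s=\frac{v\Delta s}{s}, \tag{4}$$

the second equation of (3) reads

$$d_x+d_s=-\nabla\Psi(v). \tag{5}$$

The $P_*(\kappa)$ property is used only in the following lemma.

**Lemma 1.** *If $\Delta s=M\Delta x$, then the vectors (4) satisfy*

$$\|d_x-d_s\|^2\le(1+4\kappa)\|d_x+d_s\|^2. \tag{6}$$

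*In particular, system (3) has exactly one solution.*

*Proof.* We have $d_xd_s=\Delta x\,(M\Delta x)/\mu$. Definition 1 and the inequality $4ab\le(a+b)^2$ give

$$-d_x^Td_s\le4\kappa\sum_{i=1}^n\max\{(d_x)_i(d_s)_i,\,0\}\le\kappa\|d_x+d_s\|^2 .$$

Since $\|d_x-d_s\|^2=\|d_x+d_s\|^2-4d_x^Td_s$, this proves (6). A solution of the homogeneous version of (3) has $d_x+d_s=0$, hence $d_x=d_s=0$ by (6). So the square system (3) is nonsingular. □

To specify the step size, fix a constant $K\ge1+4\kappa/p$. Whenever $\delta>0$, choose any $r\in(0,1)$ with $2\delta\le-\psi'(r)\le4\delta$, and take

$$\alpha=\frac1{K\,\psi''(r)}. \tag{7}$$

Such an $r$ exists because $-\psi'$ decreases continuously from $+\infty$ to $0$ on $(0,1]$; see Section 3.

**Remark 1.** The default step size of [5, Eq. (22)] is the case

$$K=1+2\kappa,\qquad -\psi'(r)=2\delta\Big(1+\frac1{\sqrt{1+2\kappa}}\Big)$$

of (7). The step size used in the experiments [5, Eq. (35)] is the case $K=1+2\kappa$, $-\psi'(r)=4\delta$. This value of $K$ is allowed because $p\ge2$.

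**Algorithm 1.** Primal-dual IPM for $P_*(\kappa)$-LCP

> **Input:** $\tau\ge1$, $\theta\in(0,1)$, $\mu^0>0$, $\epsilon\in(0,n\mu^0)$, and a strictly feasible pair $(x^0,s^0)$ with $\Psi\big(\sqrt{x^0s^0/\mu^0}\big)\le\tau$.
>
> Set $(x,s,\mu):=(x^0,s^0,\mu^0)$.
>
> **while** $n\mu>\epsilon$ **do** (outer iteration)
>
> > $\mu:=(1-\theta)\mu$, $\quad v:=\sqrt{xs/\mu}$
> >
> > **while** $\Psi(v)>\tau$ **do** (inner iteration)
> >
> > > solve (3) and compute $\alpha$ from (7)
> > >
> > > $x:=x+\alpha\Delta x$, $\quad s:=s+\alpha\Delta s$, $\quad v:=\sqrt{xs/\mu}$

In [5] the start is $x^0=s^0=\mathbf e$ and $\mu^0=1$. The method is called *large-update* when $\theta$ is a constant in $(0,1)$ and $\tau=O(n)$.

## 3 The kernel function

For a real parameter $p\ge2$, the kernel function of [5] is

$$\psi(t)=\frac{t^2-1}2-\int_1^t\frac{d\xi}{m(\xi)^p},\qquad m(t)=\frac{\tan\big(\frac{1+t}{4+2t}\pi\big)-1}{\sqrt3-1}. \tag{8}$$

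The next lemma says that $m$ is concave and nearly linear. This is all that we need to know about it.

**Lemma 2.** *We have $m(0)=0$ and $m(1)=1$. On $[0,\infty)$, the derivative $m'$ is decreasing and $\frac23\le m'\le\frac43$.*

*Proof.* Put $w=\pi/(4+2t)\in(0,\pi/4]$. Then $m(t)=(\cot w-1)/(\sqrt3-1)$, which gives the two values. Since $dw/dt=-2w^2/\pi$,

$$m'(t)=\frac{2}{\pi(\sqrt3-1)}\Big(\frac w{\sin w}\Big)^2 .$$

The last factor increases with $w$, so it decreases with $t$, and it lies in $[1,\pi^2/8]$. Hence $0.86<m'(t)<1.08$. □

Thus $m$ is positive and increasing for $t>0$, and

$$\psi'(t)=t-m(t)^{-p},\qquad \psi''(t)=1+p\,m'(t)\,m(t)^{-p-1}. \tag{9}$$

In particular, $\psi(1)=\psi'(1)=0$, and $\psi'(t)\to-\infty$ as $t\to0^+$.

**Lemma 3.** *The function $\psi$ has the following properties.*

*i) $\psi''$ is decreasing and $\psi''>1$ on $(0,\infty)$.*

*ii) $\frac12(t-1)^2\le\psi(t)\le\frac12\psi'(t)^2$ for all $t>0$. In particular, $\Psi(v)\le2\delta^2$.*

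*iii) For $0<r\le1$,*

$$\frac p2\cdot\frac{-\psi'(r)}{r}\le\psi''(r)\le2p\,\big(1-\psi'(r)\big)^{1+\frac1p}.$$

*Proof.* Item i) follows from (9), because $m'$ and $m^{-p-1}$ are positive and decreasing.

For ii), use $\psi''>1$ in Taylor's formula. Expanding at $1$ gives the lower bound. Expanding at $t$ gives

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2 .$$

For iii), write $m=m(r)$. Lemma 2 gives $m\le\frac43r$ and $m\le1$. Hence, by (9) and $p\ge2$,

$$\frac p2\cdot\frac{-\psi'(r)}r\le\frac p2\cdot\frac{m^{-p}}r\le\frac{2p}3\,m^{-p-1}\le\psi''(r)\le\Big(1+\frac{4p}3\Big)m^{-p-1}\le2p\,m^{-p-1}.$$

Finally, $m^{-p}=r-\psi'(r)\le1-\psi'(r)$. □

An update of $\mu$ divides $v$ by $\sqrt{1-\theta}$. Its effect on the barrier is bounded as follows.

**Lemma 4.** *If $\Psi(v)\le\tau$, then*

$$\|v\|^2\le2n+4\tau\qquad\text{and}\qquad\Psi\Big(\frac v{\sqrt{1-\theta}}\Big)\le\frac{n+2\tau}{1-\theta}.$$

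*Proof.* By Lemma 3(ii), $t^2\le2+2(t-1)^2\le2+4\psi(t)$, which gives the first bound. Integrating $\psi'(t)<t$ from $v_i$ to $v_i/\sqrt{1-\theta}$ and summing over $i$ gives

$$\Psi\Big(\frac v{\sqrt{1-\theta}}\Big)\le\tau+\frac{\theta\|v\|^2}{2(1-\theta)}\le\tau+\frac{\theta(n+2\tau)}{1-\theta}\le\frac{n+2\tau}{1-\theta}.\qquad\square$$

## 4 An estimate for the step size

Consider a step $x_+=x+\alpha\Delta x$, $s_+=s+\alpha\Delta s$ from a strictly feasible pair, with $\mu$ fixed. Define

$$u=v-\frac\alpha2\nabla\Psi(v),\qquad z=\frac\alpha2(d_x-d_s).$$

From (4), (5) and (6) we get

$$x_+=\frac xv(u+z),\qquad s_+=\frac sv(u-z),\qquad \|z\|^2\le(1+4\kappa)\alpha^2\delta^2. \tag{10}$$

If $x_+,s_+>0$, the new scaled vector $v_+=\sqrt{x_+s_+/\mu}$ therefore satisfies

$$v_+^2=u^2-z^2. \tag{11}$$

We follow the barrier from $v$ to $u$, and then from $u$ to $v_+$.

**Lemma 5.** *Suppose that $\delta>0$, and let $r\in(0,1)$ satisfy $-\psi'(r)\ge2\delta$. Put $L=\psi''(r)$. If*

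$$0<\alpha\le\frac1{(1+4\kappa/p)\,L}, \tag{12}$$

*then $(x_+,s_+)$ is strictly feasible and*

$$\Psi(v_+)\le\Psi(v)-\alpha\delta^2 .$$

*Proof.* By Lemma 3(i) and (iii), for all $t\ge r$,

$$\psi''(t)\le L\qquad\text{and}\qquad-\psi'(t)\le-\psi'(r)\le\frac{2L}p\,r\le\frac{2L}p\,t. \tag{13}$$

We first show that all coordinates of $v$, $u$ and $v_+$ are at least $r$. Since $\psi'(v_i)\ge-2\delta\ge\psi'(r)$, we have $v_i\ge r$. Since $\alpha L\le1$, the function $t-\frac\alpha2\psi'(t)$ increases on $[r,\infty)$, so

$$u_i\ge r-\frac\alpha2\psi'(r)\ge r+\alpha\delta .$$

By (13), $\delta\le Lr/p$, and then (12) gives $2\kappa\alpha\delta\le r$. Using (10), we obtain

$$u_i^2-z_i^2\ge(r+\alpha\delta)^2-(1+4\kappa)\alpha^2\delta^2=r^2+2\alpha\delta\,(r-2\kappa\alpha\delta)\ge r^2 .$$

Thus $u_i>|z_i|$, so $x_+,s_+>0$ by (10). Also $s_+=Mx_++q$ by (3). Finally, $r\le(v_+)_i\le u_i$ by (11).

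We may therefore use (13) along both moves. For the gradient step, Taylor's formula gives

$$\Psi(u)-\Psi(v)\le\nabla\Psi(v)^T(u-v)+\frac L2\|u-v\|^2=-2\alpha\delta^2+\frac L2\alpha^2\delta^2 .$$

For the second move, (13), (11) and (10) give

$$\Psi(v_+)-\Psi(u)=\sum_{i=1}^n\int_{(v_+)_i}^{u_i}\big(-\psi'(t)\big)\,dt\le\frac Lp\|z\|^2\le\frac{1+4\kappa}p\,L\alpha^2\delta^2 .$$

Adding these inequalities and using $\frac12+\frac1p\le1$ and (12), we conclude that

$$\Psi(v_+)-\Psi(v)\le-2\alpha\delta^2+\Big(1+\frac{4\kappa}p\Big)L\alpha^2\delta^2\le-\alpha\delta^2.\qquad\square$$

Every step size of the form (7) satisfies (12).

## 5 Iteration complexity

Put $\gamma=\frac{p+1}{2p}$, so that $\frac12<\gamma\le\frac34$. We show that each inner iteration lowers $\Psi^\gamma$ by at least a fixed amount.

**Theorem 1.** *Let $M$ be a $P_*(\kappa)$-matrix, $p\ge2$ and $K\ge1+4\kappa/p$. Then the iterates of Algorithm 1 are strictly feasible, and each outer iteration contains at most*

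$$72\,Kp\,\Big(\frac{n+2\tau}{1-\theta}\Big)^{\gamma}$$

*inner iterations.*

*Proof.* Consider an inner iteration, and write $\Psi=\Psi(v)$ and $\Psi_+=\Psi(v_+)$. We have $2\delta^2\ge\Psi>\tau\ge1$, so $2\delta>1$ and $1-\psi'(r)\le1+4\delta\le6\delta$. Lemma 3(iii) then gives $\psi''(r)\le2p\,(6\delta)^{2\gamma}$. By Lemma 5, the new pair is strictly feasible and

$$\Psi-\Psi_+\ge\frac{\delta^2}{K\psi''(r)}\ge\frac{(\delta^2)^{1-\gamma}}{2\cdot36^\gamma Kp}\ge\frac{\Psi^{1-\gamma}}{4\cdot18^\gamma Kp}\ge\frac{\Psi^{1-\gamma}}{36Kp},$$

where we used $\delta^2\ge\Psi/2$ and $18^{3/4}<9$. Since $t\mapsto t^\gamma$ is concave,

$$\Psi^\gamma-\Psi_+^\gamma\ge\gamma\,\Psi^{\gamma-1}(\Psi-\Psi_+)\ge\frac1{72Kp}.$$

Each outer iteration begins with $\Psi\le\tau$. By Lemma 4, the update of $\mu$ leaves $\Psi\le(n+2\tau)/(1-\theta)$. As $\Psi^\gamma$ is never negative, the bound follows. □

**Theorem 2.** *Under the assumptions of Theorem 1, Algorithm 1 stops after at most*

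$$72\,Kp\,\Big(\frac{n+2\tau}{1-\theta}\Big)^{\frac{p+1}{2p}}\Big\lceil\frac1\theta\log\frac{n\mu^0}\epsilon\Big\rceil \tag{14}$$

*inner iterations in total. It returns a strictly feasible pair with $n\mu\le\epsilon$ and $x^Ts\le(2+4\tau/n)\,\epsilon$.*

*In particular, consider the large-update method with $\mu^0=1$ and $\epsilon\le n/2$.*

*i) With the default step size of [5], the number of iterations is*

$$O\Big((1+2\kappa)\,p\,n^{\frac{p+1}{2p}}\log\frac n\epsilon\Big).$$

*ii) With the step size (7) and $K=1+4\kappa/p$, it is*

$$O\Big((p+4\kappa)\,n^{\frac{p+1}{2p}}\log\frac n\epsilon\Big).$$

*The implied constants depend only on $\theta$ and on an upper bound for $\tau/n$.*

*Proof.* After $k$ outer iterations, $n\mu=n\mu^0(1-\theta)^k\le n\mu^0\exp(-\theta k)$. So there are at most $\lceil\frac1\theta\log\frac{n\mu^0}\epsilon\rceil$ outer iterations, and Theorem 1 gives (14). At termination $\Psi(v)\le\tau$, so Lemma 4 yields

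$$x^Ts=\mu\|v\|^2\le\mu(2n+4\tau)\le(2+4\tau/n)\,\epsilon .$$

Item i) is (14) with $K=1+2\kappa$, by Remark 1. Item ii) is (14) with $Kp=p+4\kappa$. □

Item i) is Theorem 2 of [5]. For $p=\max\{2,\log n\}$ we have $n^{1/(2p)}<2$. For $n\ge2$, the two bounds then become

$$O\Big((1+2\kappa)\sqrt n\,\log n\,\log\frac n\epsilon\Big)\qquad\text{and}\qquad O\Big((\kappa+\log n)\sqrt n\,\log\frac n\epsilon\Big),$$

respectively.

**Remark 2.** In [5] the accuracy is expressed as $x^Ts=n\mu\le\epsilon$, although the equality need not hold off the central path. To guarantee $x^Ts\le\epsilon$ as well as $n\mu\le\epsilon$, run Algorithm 1 with accuracy parameter $\epsilon/(2+4\tau/n)$. For $\tau=O(n)$, this leaves the orders in Theorem 2 unchanged.

## 6 Concluding remarks

We have proved the iteration bound of [5] by splitting each damped Newton step into a gradient step and a second-order correction. The kernel function enters only through Lemma 2. Hence Theorem 1 and the bound (14) hold for every kernel of the form (8) in which $m$ is replaced by a continuously differentiable function with the properties listed in that lemma. The choice $m(t)=t$ gives the self-regular kernel $\frac{t^2-1}2+\frac{t^{1-p}-1}{p-1}$ of [13]. The bounds also remain valid for any line search that keeps strict feasibility and lowers $\Psi$ at least as much as the step (7). We have not tested the longer step numerically.

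## References

[1] Y.Q. Bai, M. El Ghami and C. Roos, *A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization*, SIAM J. Optim. **15** (2004) 101–128.

[2] Zs. Darvay, *New interior point algorithms in linear programming*, Adv. Model. Optim. **5** (2003) 51–92.

[3] M. El Ghami, Z.A. Guennoun, S. Bouali and T. Steihaug, *Interior-point methods for linear optimization based on a kernel function with a trigonometric barrier term*, J. Comput. Appl. Math. **236** (2012) 3613–3623.

[4] M. El Ghami and T. Steihaug, *Kernel-function based primal-dual algorithms for $P_*(\kappa)$ linear complementarity problems*, RAIRO Oper. Res. **44** (2010) 185–205.

[5] S. Fathi-Hafshejani, H. Mansouri and M.R. Peyghami, *An interior-point algorithm for $P_*(\kappa)$-linear complementarity problem based on a new trigonometric kernel function*, J. Math. Model. **5** (2017) 171–197.

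[6] N.K. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica **4** (1984) 373–395.

[7] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, Berlin, 1991.

[8] Y.H. Lee, Y.Y. Cho and G.M. Cho, *Interior-point algorithms for $P_*(\kappa)$-LCP based on a new class of kernel functions*, J. Glob. Optim. **58** (2014) 137–149.

[9] G. Lesaja and C. Roos, *Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems*, SIAM J. Optim. **20** (2010) 3014–3039.

[10] H. Ma, L.A. Végh and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815 (2026).

[11] J. Miao, *A quadratically convergent $O((\kappa+1)\sqrt nL)$-iteration algorithm for the $P_*(\kappa)$-matrix linear complementarity problem*, Math. Program. **69** (1995) 355–368.

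[12] Yu. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, 2004.

[13] J. Peng, C. Roos and T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press, Princeton, 2002.

[14] C. Roos, T. Terlaky and J.-Ph. Vial, *Theory and Algorithms for Linear Optimization: An Interior Point Approach*, Wiley, Chichester, 1997.
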